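# Sharp gain conditions for projection-based attitude planning in thrust-vectoring UAVs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thrust-vectoring UAV can give priority to position tracking by passing its desired attitude through a dynamic planner, in which a projection keeps the required force inside a circular cone. We ask whether the projection can keep the planner away from a desired attitude that is feasible at all times. For the planner of Invernizzi, Lovera and Zaccarian, it can. Let $k$ be the planner gain and $\theta_b$ the angle at which the projection starts to act. Consider all references that stay within this angle and whose thrust axis turns at rate at most $\omega_M$, with no common bound on the rate of the force direction. These references share a neighborhood of attraction if and only if $k>\omega_M\tan\theta_b$. We find the exact range of heading errors around which convergence is guaranteed, and the exact error radius guaranteed by a feasibility margin alone. If $k<\omega_M\tan\theta_b$, an open set of solutions can be trapped near any prescribed heading error in $(0,\pi)$. A modified planner needs no rate bound and converges from all but one initial heading for each admissible initial thrust axis.

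## I. Introduction

A multirotor with tilted propellers can direct its force within a cone around a body axis. It can therefore follow some combinations of position and attitude commands, but not all. The usual remedy is to treat position as the primary objective and to alter the attitude when necessary [3], [4]. In [1], [2] this is the job of a dynamic attitude planner. A gradient law with feedforward steers a planned attitude toward the desired one, and a projection removes the velocity that would take the force out of the cone.

When the desired attitude is itself feasible, one expects the projection to be harmless. Projection onto a convex set, after all, never increases the distance to a point of that set. In this spirit, [1, Cor. 2] asserts convergence from every admissible planner state, for every positive gain and every trackable reference. To our knowledge this is the strongest convergence statement made for the planner. Topology excludes a fully global result [5], but suggests only a thin exceptional set.

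This paper asks which initial errors are really recovered for all trackable references. The answer comes from a feedback loop inside the planner. The feedforward term turns heading error into tilt error, at a relative rate of up to $\omega_M$. The projection then turns tilt error back into heading error, through the geometric phase known from coning motion [6]. It can produce up to $\tan\theta_b$ units of heading per unit of tilt, however small the error is. We prove that the resulting small-gain condition $k>\omega_M\tan\theta_b$ is necessary and sufficient for a common neighborhood of attraction, when the force direction may move arbitrarily fast. In particular, the basin asserted in [1, Cor. 2] is incorrect for every gain, and the failure occurs on open sets. Satisfaction of the cone constraint is not affected.

Safety filters are known to create undesired stable equilibria [7], and their stability and regions of attraction have recently been studied for linear plants with fixed constraints [8], [9]. In the present problem the constraint moves, and the threshold depends on the motion of the reference. A moving cone is treated in [10] for the reduced attitude on the sphere, where the heading plays no role. Our modified planner combines two known ingredients, the right velocity transport of [11] and a separation of tilt from heading as in [3], [12]. What we add for it is the exact exceptional set in the presence of the projection.

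Sections II and III describe the planner and the problem. Section IV states the sharp conditions and Section V presents the modified planner. An example is given in Section VI, and the proofs are collected in Section VII and the Appendix.

### A. Notation

The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$. We write $\hat\omega y=\omega\times y$, denote the inverse of the hat map by $(\cdot)^\vee$, and set $\operatorname{skew}(A)=(A-A^T)/2$. The rotation by $\chi$ about the unit vector $u$ has quaternion $(q_0,q)=(\cos\frac\chi2,\,u\sin\frac\chi2)$ and matrix
$$R_u(\chi)=(2q_0^2-1)I+2qq^T+2q_0\hat q. \tag{1}$$
For $|\chi|<\pi$ its Gibbs vector is $\gamma=u\tan\frac\chi2$. If $\dot R=R\hat\omega$, then $2\dot\gamma=\omega+\gamma\times\omega+(\gamma^T\omega)\gamma$. If $\dot R=\hat\omega R$, the middle term changes sign [13].

## II. Model of the attitude planner

The vehicle obeys $m\ddot x=-mge_3+Rf_c$ and has a fully actuated attitude $R$. Its force satisfies $\|f_c\|\le T_M$ and $\angle(f_c,e_3)\le\theta_M<\pi/2$. In the scheme of [1], the position loop requests an inertial force $f_d\ne0$, the planner supplies an attitude $R_p$, and $f_c$ is a positive multiple of $R_p^Tf_d$.

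Let $R_d$ be the desired attitude, with $\dot R_d=R_d\hat\omega_d$. Define
$$n=\frac{f_d}{\|f_d\|},\quad b=R_pe_3,\quad b_d=R_de_3,\quad \theta_c=\angle(b,n),\quad\theta_n=\angle(b_d,n).$$
A planner state is *admissible* if $\theta_c\le\theta_M$. The planner error is $Q=R_d^TR_p$. It is conjugate to the error $R_pR_d^T$ used in [1].

The planner of [1] is written as $R_p=R_cR_r$ with $R_ce_3=n$. Its projection changes only the radial velocity of $R_re_3$, see [2, (65)–(70)] with an isotropic weight. Eliminating $R_c$ gives
$$\dot R_p=R_p\hat\omega_p,\qquad \omega_p=\omega^\star+\lambda R_p^T\nu,\qquad \nu=\frac{b\times n}{\sin\theta_c}, \tag{2}$$
where the nominal velocity is
$$\omega^\star=\omega_d-\kappa(Q),\qquad \kappa(Q)=k\operatorname{skew}(Q)^\vee,\qquad k>0. \tag{3}$$
Differentiating $b^Tn$ yields
$$\dot\theta_c=\mu-\lambda,\qquad \mu=\nu^T(n\times\dot n-R_p\omega^\star).$$
The projection sets $\lambda=\Lambda(\theta_c,\mu)$. Throughout the paper, $\Lambda$ may be any law with the following property.

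**Property 1.** The function $\Lambda:[0,\theta_M]\times\mathbb R\to\mathbb R_{\ge0}$ is locally Lipschitz, and there are $\theta_b\in(0,\theta_M)$ and $C>0$ such that:

1. $\Lambda(\theta,\mu)=0$ for $\theta\le\theta_b$, and $\Lambda(\theta_M,\mu)\ge\mu$;
2. $\Lambda(\theta,\mu)\le C(1+|\mu|)$;
3. for each $\theta'>\theta_b$ there is $\sigma>0$ with $\Lambda(\theta,\mu)\ge\sigma\mu$ whenever $\theta\ge\theta'$.

By item 1, every admissible state generates a unique complete solution, which remains admissible. The operator of [2] is
$$\Lambda(\theta,\mu)=\max\Big\{0,\frac{\sin^2\theta-\sin^2\theta_b}{\sin^2\theta_M-\sin^2\theta_b}\Big\}\max\{0,\mu\}. \tag{4}$$
It has Property 1, as does the smooth version [14] adopted in [1].

The closed loop of [1] has an invariant set on which $x=x_d$, $R=R_p$ and $f_d=m(\ddot x_d+ge_3)$. Hence a planner solution driven by the direction of $\ddot x_d+ge_3$ is also a motion of the controlled vehicle, with exact position tracking.

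## III. Control problem: trackable references and their common basin

**Definition 1.** For $0<\phi\le\theta_b$ and $0<\omega_M\le\infty$, the class $\mathcal R(\phi,\omega_M)$ consists of all $C^1$ references $(R_d,n)$ such that
$$\theta_n(t)\le\phi,\qquad\|\dot b_d(t)\|\le\omega_M\qquad\forall t\ge0.$$

The condition $\theta_n\le\theta_b$ is the trackability condition of [1], imposed here from the initial time. Taking $\phi<\theta_b$ adds a margin. The class places no bound on $\dot n$.

**Definition 2.** The *common basin* $\mathcal B(\phi,\omega_M)$ is the set of $Q_0\in\mathrm{SO}(3)$ such that $Q(0)=Q_0$ implies $Q(t)\to I$, for every reference in $\mathcal R(\phi,\omega_M)$ for which this initial state is admissible.

**Definition 3.** A class of references *locks* the planner at $Q_*$ if, for every neighborhood $U$ of $Q_*$, some reference in the class has a solution with $Q(t)\in U$ for all $t\ge0$. The lock is *robust* if the reference can be chosen so that this holds for a nonempty open set of initial states, and for all sufficiently small perturbations of $n$ in the uniform $C^1$ norm.

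We denote the rotation angle of $Q$ by $\chi\in[0,\pi]$ and its Gibbs vector by $\gamma$. The *tilt error* is $\alpha=\angle(b,b_d)$. For $\alpha<\pi$, the *heading error* $\psi$ is defined by $Q=R_u(\alpha)R_{e_3}(\psi)$ with $u\perp e_3$. Multiplying quaternions gives
$$\gamma_3=\tan\tfrac\psi2,\qquad e_3^T\operatorname{skew}(Q)^\vee=\cos^2\tfrac\alpha2\,\sin\psi. \tag{5}$$

## IV. Convergence and locking of the planner

### A. Guaranteed convergence

Either a feasibility margin or a sufficiently large gain gives exponential convergence on an explicit set.

**Theorem 1.** *Consider the planner (2), (3) with a reference in $\mathcal R(\phi,\omega_M)$ and an admissible initial state.*

*(a) If $\cos\frac{\chi(0)}2>\dfrac{\sin(\phi/2)}{\sin(\theta_b/2)}$, then $\|\gamma(t)\|\le e^{-kt}\|\gamma(0)\|$. Here $\omega_M=\infty$ is allowed.*

*(b) Let $\bar\chi\in(0,\pi)$, and define*
$$\ell=\frac{\tan\phi}{\cos(\bar\chi/2)},\qquad N(\gamma)=\max\big\{\|\gamma\|,\ |\gamma_3|+\ell\|e_3\times\gamma\|\big\}.$$
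*If $k>\ell\omega_M$ and $N(\gamma(0))<\tan(\bar\chi/2)$, then*
$$N(\gamma(t))\le e^{-(k-\ell\omega_M)t}N(\gamma(0)).$$

### B. Locking by feasible references

**Theorem 2.** *Consider the planner (2), (3), and let $\chi\in(0,\pi)$.*

*(a) If $\cos\frac\chi2<\dfrac{\sin(\phi/2)}{\sin(\theta_b/2)}$, then $\mathcal R(\phi,\infty)$ robustly locks the planner at a rotation of angle $\chi$.*

*(b) If $k<\omega_M\tan\theta_b$, then $\mathcal R(\theta_b,\omega_M)$ robustly locks it at $R_{e_3}(\chi)$.*

*(c) If $k\cos\frac\chi2<\omega_M\tan\theta_b$, then $\mathcal R(\theta_b,\omega_M)$ locks it at $R_{e_3}(\chi)$. This remains true for any $C^1$ feedback $\kappa:\mathrm{SO}(3)\to\mathbb R^3$ in (3), provided $k:=e_3^T\kappa(R_{e_3}(\chi))/\sin\chi$ is positive.*

*In all cases $R_d$ can be taken to rotate uniformly about the vertical, and $n$ to be the direction of $\ddot x_d+ge_3$. Here $x_d$ is a uniform horizontal circular motion plus a smooth vibration of arbitrarily small amplitude. If $T_M>mg/\cos\theta_b$, these trajectories can be chosen to satisfy [1, Assumption 1].*

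Part (c) shows that stronger smooth feedback on the tilt cannot relax the condition. Only the heading gain enters it.

### C. Exact thresholds

**Corollary 1.** *For the planner (2), (3), the following hold.*

1. *Let $0<\omega_M<\infty$ and $\psi\in[0,\pi]$. The rotation $R_{e_3}(\psi)$ is an interior point of $\mathcal B(\theta_b,\omega_M)$ if and only if*
$$k\cos\tfrac\psi2>\omega_M\tan\theta_b. \tag{6}$$
*In particular, the common basin is a neighborhood of $I$ if and only if $k>\omega_M\tan\theta_b$.*
2. *The largest $\chi^*$ such that $\{\chi<\chi^*\}\subset\mathcal B(\phi,\infty)$ is independent of the gain and equals*
$$\chi^*=2\arccos\frac{\sin(\phi/2)}{\sin(\theta_b/2)}.$$

*Proof.* If (6) holds, apply Theorem 1(b) with $\bar\chi$ slightly larger than $\psi$. If it fails, $\psi$ is a limit of angles $\chi$ covered by Theorem 2(c), and each such $R_{e_3}(\chi)$ is a limit of points outside the common basin. Item 2 follows from part (a) of the two theorems. $\square$

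**Remark 1.** The locking references constructed below satisfy $\sup_t\theta_n(t)<\theta_b$. By Theorem 1(a), the desired attitude is still locally exponentially stable for each of them. What fails is any common lower bound on its basin. The necessity proofs use rapidly moving force directions, so a common bound on $\dot n$ may permit smaller gains.

**Remark 2.** Bounding $\|\omega_d\|$ in place of $\|\dot b_d\|$ does not change Corollary 1. Multiplying $R_d$ and $R_p$ on the right by the same time-varying rotation about $e_3$ maps solutions of (2), (3) to solutions. This operation can make $e_3^T\omega_d=0$, and it preserves the distance from $Q$ to each $R_{e_3}(\psi)$.

## V. Attitude planning without a rate limit

By Theorem 2(c), changing the smooth feedback while keeping a positive heading gain cannot remove the rate limit. We therefore change the feedforward too, and replace (3) by
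$$\omega^\star=Q^T\omega_d+k\,e_3\times Q^Te_3-k\,e_3e_3^T\operatorname{skew}(Q)^\vee. \tag{7}$$
The projection is unchanged. With (7), the heading error no longer affects the tilt error.

**Theorem 3.** *Consider the planner (2), (7) with any $k>0$. Let $(R_d,n)$ be a $C^1$ reference such that $\theta_n(t)\le\theta_b$ for all $t\ge\bar t$.*

1. *From every admissible initial state, $\tan\frac{\alpha(t)}2\le e^{-k(t-\bar t)}\tan\frac{\alpha(\bar t)}2$ for $t\ge\bar t$.*
2. *For each admissible axis $b(0)$, exactly one initial attitude with that axis fails to give $Q(t)\to I$.*
3. *With $M=\tan\theta_b/\cos\theta_M$, the condition $|\psi(\bar t)|+M\alpha(\bar t)<\pi$ implies $Q(t)\to I$.*

## VI. Numerical example

The simulations in [1] use $k=2\,\mathrm{s^{-1}}$ and $\theta_b\approx9.76^\circ$. The critical rate $k\cot\theta_b$ is then about $11.6$ rad/s, and their desired attitude is constant, so the effect does not appear. For the wide cone of [2], with $\theta_M=60^\circ$ and $\theta_b\approx59.5^\circ$, the critical rate is only about $0.59k$.

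With this wide cone and the law (4), locking occurs in plain circular flight, without vibration. In the construction of Section VII-B, take
$$\theta=60^\circ,\quad\chi=120^\circ,\quad(u_b,u_\tau,u_\nu)=\tfrac1{25}(12\sqrt3,\,12,\,7),\quad a=7.5k.$$
Formula (8) gives $\sin(\theta_n/2)=0.46$, so $\theta_n\approx54.8^\circ$ and the reference is strictly trackable. Evaluating (15) and (16) gives
$$\lambda_*\approx3.09k,\qquad\|w\|\approx7.69k,\qquad A\approx k\begin{bmatrix}0.268&3.946\\-0.254&-1.863\end{bmatrix}.$$
The eigenvalues of $A$ are about $-0.43k$ and $-1.16k$. Near this equilibrium, (4) gives
$$\dot\theta_c=\frac{\sin^2\theta_M-\sin^2\theta_c}{\sin^2\theta_M-\sin^2\theta_b}\,\mu,\qquad\mu>0,$$
so the third eigenvalue is negative as well. The planner thus has an exponentially stable motion with a permanent error of $120^\circ$. For $k=0.5\,\mathrm{s^{-1}}$, the maneuver is a circle of radius $0.66$ m flown at $3.85$ rad/s.

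## VII. Proof of the main results

Put $\tau=\nu\times b$. The frame $(b,\tau,\nu)$ is orthonormal and right-handed, and $n=b\cos\theta_c+\tau\sin\theta_c$. Subscripts $b,\tau,\nu$ denote components in this frame. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $\theta=\theta_c\in(0,\pi/2)$, and let $(q_0,q)$ be a unit quaternion of a rotation taking $b_d$ to $b$. Then*
$$\begin{aligned}\sin^2\tfrac{\theta_n}2&=\sin^2\tfrac\theta2+(q_\tau^2+q_\nu^2)\cos\theta-(q_bq_\tau-q_0q_\nu)\sin\theta\\&=\big(q_0\sin\tfrac\theta2+q_\nu\cos\tfrac\theta2\big)^2+\big(q_b\sin\tfrac\theta2-q_\tau\cos\tfrac\theta2\big)^2.\end{aligned} \tag{8}$$
*If moreover $\theta_n\le\theta$ and $\alpha>0$, the angle $\beta\in[0,\pi]$ at $b$ of the spherical triangle $b,b_d,n$ satisfies*
$$\cos\beta>0,\qquad\sin\tfrac\alpha2\,\sin\beta\le\tan\theta_n\cos\beta. \tag{9}$$

For a trackable reference, $\lambda>0$ implies $\theta_c>\theta_b\ge\theta_n$. Hence (9) holds whenever the projection acts.

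### A. Proof of Theorem 1

Let $v=R_p^T\nu$, a unit vector orthogonal to $e_3$. From $\dot Q=Q\hat\omega_p-\hat\omega_dQ$ we obtain
$$\dot\gamma=\gamma\times\omega_d-k\gamma+\tfrac\lambda2\big(v+\gamma\times v+(\gamma^Tv)\gamma\big), \tag{10}$$
$$\tfrac12\tfrac d{dt}\|\gamma\|^2=-k\|\gamma\|^2+\tfrac\lambda2(1+\|\gamma\|^2)\,\gamma^Tv. \tag{11}$$

*Part (a).* Apply (8) to $R_pR_d^T$, for which $q_0=\cos\frac\chi2$ and $q_\nu=q_0\gamma^Tv$. If $\lambda>0$ and $\gamma^Tv>0$, then $\sin\frac\phi2>\cos\frac\chi2\sin\frac{\theta_b}2$. The last term of (11) is therefore nonpositive on the open ball in the statement. That ball is forward invariant, and the estimate follows.

*Part (b).* Set $\rho=\|e_3\times\gamma\|$, $z=|\gamma_3|$ and $h=z+\ell\rho$. These are locally Lipschitz functions of time. It suffices to prove
$$\dot N\le-(k-\ell\omega_M)N$$
almost everywhere while $N<\tan(\bar\chi/2)$. We use the fact that two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

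Where $\rho=0$, we have $N=z$ and $\dot\gamma_3=-k\gamma_3$, so the inequality holds.

Suppose $\rho>0$. Write $\gamma=\rho p_1+\gamma_3e_3$, $p_2=e_3\times p_1$ and $v=v_1p_1+v_2p_2$. Define
$$X=\gamma_3v_2-v_1,\qquad Y=v_2+\gamma_3v_1,\qquad\varpi=p_2^T\omega_d.$$
Then $|\varpi|\le\|\dot b_d\|\le\omega_M$ and $(1+z^2)v_1=\gamma_3Y-X$. Equation (10) gives
$$\dot\gamma_3=\rho\varpi-k\gamma_3+\tfrac\lambda2\rho Y,\qquad\dot\rho=-\gamma_3\varpi-k\rho+\tfrac\lambda2(\rho^2v_1-X). \tag{12}$$

In the frame of $R_p$, the direction from $b$ toward $n$ is $v\times e_3=v_2p_1-v_1p_2$. By (1), the axis $b_d$ is represented by
$$Q^Te_3=e_3+\frac{2\rho}{1+\|\gamma\|^2}(\gamma_3p_1+p_2-\rho e_3).$$
Hence $\sin\frac\alpha2=\rho/\sqrt{1+\|\gamma\|^2}$ and $(X,|Y|)=\sqrt{1+z^2}\,(\cos\beta,\sin\beta)$. When $\lambda>0$, (9) therefore gives $X>0$ and
$$\rho|Y|\le\tan\phi\,\sqrt{1+\|\gamma\|^2}\;X\le\ell X. \tag{13}$$

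*Case $N=\|\gamma\|$.* Squaring $\|\gamma\|\ge h$ gives $\rho\ge\ell z$. If $\lambda>0$, then (13) yields $z|Y|\le X$, so $\gamma^Tv=\rho v_1\le0$. By (11), $\dot N\le-kN$.

*Case $N=h$.* Let $\varsigma$ be the sign of $\gamma_3$, with $\varsigma=1$ at zero. Then $\dot z=\varsigma\dot\gamma_3$ almost everywhere, and (12) gives
$$\dot h=-kh+\varsigma\varpi(\rho-\ell z)+\frac{\lambda}{2(1+z^2)}\Big[\varsigma\rho Y(1+zh)-\ell X(1+\|\gamma\|^2)\Big].$$
By the Cauchy–Schwarz inequality,
$$1+zh\le\sqrt{1+z^2}\sqrt{1+h^2}\le\frac{\sqrt{1+\|\gamma\|^2}}{\cos(\bar\chi/2)}.$$
With the first inequality in (13), this shows that the bracket is nonpositive when $\lambda>0$.

Squaring $\|\gamma\|\le h$ gives $\rho\le2\ell z+\ell^2\rho$, that is, $\rho-\ell z\le\ell h$. Clearly also $\ell z-\rho\le\ell h$. Thus $\dot h\le-(k-\ell\omega_M)h$. $\square$

### B. Proof of Theorem 2

We first construct equilibria that slide on a cone in a rotating frame. We then show that the actual projection keeps solutions near them.

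*Step 1: sliding equilibria.* Fix $\theta\in(0,\pi/2)$, a right-handed orthonormal frame $(b,\tau,\nu)$, and a rotation $P$ with $Pe_3=b$. For a unit vector $u$ with $u_\nu>0$, put
$$n_0=b\cos\theta+\tau\sin\theta,\qquad E_*=R_u(\chi),\qquad R_0=E_*^TP.$$
Write $c=\cos\frac\chi2$ and $s=\sin\frac\chi2$, so that $E_*$ has quaternion $(q_0,q)=(c,su)$.

For $w\in\mathbb R^3$, consider the reference $R_d=e^{t\hat w}R_0$, $n=e^{t\hat w}n_0$. Use the state $E=e^{-t\hat w}R_pR_0^T$, for which $Q=R_0^TER_0$. The planner becomes
$$\dot E=\big(F(E)+\lambda\nu_E\big)^\wedge E,\qquad F(E)=(E-I)w-ER_0\,\kappa(R_0^TER_0), \tag{14}$$
where $\nu_E$ is the unit vector along $ER_0e_3\times n_0$. For the feedback (3), the last term of $F$ is $-k\operatorname{skew}(E)^\vee$.

The surface $\Sigma=\{E:\angle(ER_0e_3,n_0)=\theta\}$ contains $E_*$. On it, define the *sliding field* by the angular velocity $F-(\nu_E^TF)\nu_E$. Let $y=E_*w$ and $\kappa_*=P\kappa(P^TE_*P)$. Then $E_*$ is an equilibrium of the sliding field when $(I-E_*^T)y=\kappa_*-\lambda_*\nu$ for some $\lambda_*$. Inverting $I-E_*^T$ on $u^\perp$ gives the solutions
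$$\lambda_*=\frac{u^T\kappa_*}{u_\nu},\qquad y=au+\tfrac12\big(I-\tfrac cs\hat u\big)(\kappa_*-\lambda_*\nu),\qquad a\in\mathbb R. \tag{15}$$
For (3), $\kappa_*=ku\sin\chi$. The rate of the reference axis is
$$\|\dot b_d\|=\|y\times b\|=(y_\tau^2+y_\nu^2)^{1/2}.$$

To linearize, set $E=e^{\hat\xi}E_*$ with $\xi=\xi_bb+\xi_\tau\tau$. The first variations are
$$\delta(Ew)=\xi\times y,\qquad\delta\nu_E=\xi_\tau(b-\tau\cot\theta),$$
$$\delta\operatorname{skew}(E)^\vee=\tfrac12\big(\operatorname{tr}(E_*)I-E_*\big)\xi=(c^2I-qq^T-c\hat q)\xi.$$
Projecting onto $\nu^\perp$ gives the Jacobian of the sliding field:
$$A=\lambda_*\begin{bmatrix}0&1\\0&-\cot\theta\end{bmatrix}+B,\qquad B=y_\nu H+B_\kappa,\qquad H=\begin{bmatrix}0&1\\-1&0\end{bmatrix}. \tag{16}$$
The feedback contribution $B_\kappa$ is independent of $a$ and continuous in $u$. For (3), with $\bar q=(q_b,q_\tau)^T$, it is
$$B_\kappa=k(\bar q\bar q^T-c^2I-cq_\nu H).$$
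It follows from (16) that
$$\operatorname{tr}A=\operatorname{tr}B_\kappa-\lambda_*\cot\theta,\qquad\det A=\det B-\lambda_*(B_{21}+B_{11}\cot\theta). \tag{17}$$

From now on $\theta=\theta_b$. The next lemma, proved in Appendix B, says that a small fast vibration makes the projection act like a rigid wall at this angle. Put $j=\nu\times n_0$.

**Lemma 2.** *Suppose $\lambda_*>0$ and that $A$ is Hurwitz or has negative determinant. For every neighborhood $U$ of $E_*$, there are $D,\delta>0$ and a neighborhood $U_0$ of $E_*$ with the following property. Replace $n$ by $e^{t\hat w}\tilde n(t)$, where $\tilde n$ is a $C^1$ unit vector satisfying, for some $\Omega\ge1/\delta$,*
$$\|\tilde n-n_0\|\le\delta,\qquad\|\dot{\tilde n}-D\cos(\Omega t)j\|\le1\qquad\forall t\ge0. \tag{18}$$
*Then some admissible solution stays in $U$ forever. If $A$ is Hurwitz, all solutions starting in $U_0$ do so.*

*Step 2: parameters for (a).* Take
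$$u=\sqrt{1-\epsilon^2}\,\big(b\cos\tfrac\theta2+\tau\sin\tfrac\theta2\big)+\epsilon\nu.$$
By (8), $\sin\frac{\theta_n}2=c\sin\frac\theta2+\epsilon s\cos\frac\theta2$, so $\theta_n<\phi$ for small $\epsilon>0$. Since $\lambda_*=k\sin\chi/\epsilon$, (17) also gives $\operatorname{tr}A<0$ for small $\epsilon$.

Fix such an $\epsilon$ and let $a\to\infty$. Only the skew-symmetric part of $A$ changes, and it grows without bound. Hence $\det A>0$ eventually, and $A$ is Hurwitz. Moreover $w/\|w\|\to u$. The equilibrium error $P^TE_*P$ converges to a fixed rotation of angle $\chi$ as $\epsilon\to0$.

*Step 3: parameters for (b) and (c).* Fix $K>\cot\theta$ and $\eta\in\mathbb R$. Take
$$u_\nu=\epsilon,\qquad u_\tau=\frac cs\epsilon+\frac K{s^2}\epsilon^2,\qquad u_b=\sqrt{1-u_\tau^2-u_\nu^2},$$
and choose $a$ so that $y_\nu=\eta$. As $\epsilon\to0^+$, we have $P^TE_*P\to R_{e_3}(\chi)$ and $\epsilon\lambda_*\to2ksc>0$. By (8),
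$$\sin^2\tfrac{\theta_n}2=\sin^2\tfrac\theta2-\epsilon^2(K\sin\theta-\cos\theta)+O(\epsilon^3).$$
Thus $\theta_n<\theta_b$ for small $\epsilon$.

To compute $y_\tau$, apply to (15) the functional $L(r)=r_\tau-(u_\tau/u_\nu)r_\nu$, which annihilates $u$. We have
$$L\big(\nu-\tfrac cs\,u\times\nu\big)=\tfrac csu_b-\frac{u_\tau}{u_\nu}=-\frac K{s^2}\epsilon+O(\epsilon^2).$$
For (3), the contribution of $\kappa_*$ is zero. For a general $\kappa$, its limit is a linear function of the component of $P\kappa(R_{e_3}(\chi))$ orthogonal to $b$. Turning $P$ about $b$ rotates this component, so we can fix $P$ to make the limit zero. Consequently $y_\tau\to\frac cs(\eta+kK)$, and
$$\|\dot b_d\|^2\to\eta^2+\frac{c^2}{s^2}(\eta+kK)^2. \tag{19}$$

The matrix $B$ converges as $\epsilon\to0$. By (17),
$$\operatorname{tr}A\to-\infty,\qquad\frac{\det A}{\lambda_*}\to\eta+\eta_0,$$
where $\eta_0$ does not depend on $\eta$. For (3), $B_{11}\to-k\cos\chi$ and $B_{21}\to-\eta$, so $\eta_0=k\cos\chi\cot\theta$.

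For (b), take $K$ slightly larger than $\cot\theta$ and $\eta$ slightly larger than $-\eta_0$. The limit (19) is then close to $k^2\cot^2\theta<\omega_M^2$, and $A$ is Hurwitz for small $\epsilon$.

For (c), take $K$ in the same way and $\eta\ne-\eta_0$ close to $-kc^2\cot\theta$. The limit (19) is close to $k^2c^2\cot^2\theta<\omega_M^2$. For small $\epsilon$, either $A$ is Hurwitz or $\det A<0$.

In both cases $a\sim\lambda_*/(2\epsilon)$ and $y-au=O(\lambda_*)$, so $w/\|w\|\to b$.

*Step 4: the position trajectory.* In Steps 2 and 3, the number $n_3:=n_0^Tw/\|w\|$ can be made arbitrarily close to $\cos\frac{\theta_b}2$ and $\cos\theta_b$, respectively. Rotate all inertial data so that $w=\|w\|e_3$, which leaves $Q$ unchanged. Set
$$x_d(t)=-\frac g{\|w\|^2}\Big(\frac{e^{t\hat w}n_0}{n_3}-e_3\Big)-\frac{gD}{n_3\Omega^3}\sin(\Omega t)\,e^{t\hat w}j.$$
The first term is a horizontal circular motion. As $\Omega\to\infty$, the direction of $\ddot x_d+ge_3$ in the rotating frame satisfies, uniformly in time,
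$$\tilde n=n_0+O(\Omega^{-1}),\qquad\dot{\tilde n}=D\cos(\Omega t)j+O(\Omega^{-1}).$$
For large $\Omega$, both (18) and the required bound on $\theta_n$ hold with a positive margin. Lemma 2 now gives the locks, and their robustness when $A$ is Hurwitz.

Finally, $\omega_d$ is constant and all derivatives of $x_d$ are bounded. The force has magnitude close to $mg/n_3$ and vertical component close to $mg$. This verifies [1, Assumption 1] when $T_M>mg/\cos\theta_b$. $\square$

### C. Proof of Theorem 3

Under (7),
$$\dot b=(R_d\omega_d+k\,b\times b_d+\lambda\nu)\times b.$$
The last term of (7) does not enter $\mu$, because $\nu\perp b$. Thus $b(t)$ and $\lambda(t)$ are independent of the initial heading. The flow maps the circle of attitudes with axis $b(0)$ bijectively onto the circle with axis $b(\bar t)$. We may therefore assume $\bar t=0$, and then $\alpha\le2\theta_M<\pi$.

A unit-rate rotation about $b$ increases $\psi$ at unit rate and leaves $\alpha$ unchanged. A unit-rate rotation about $\nu$ gives
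$$\dot\alpha=-\cos\beta,\qquad|\dot\psi|=\tan\tfrac\alpha2\,\sin\beta.$$
At $\psi=0$, the second formula follows from (5) and the projection term in (12). The signed rate is the same for all $\psi$, since inertial rotations commute with right multiplication by rotations about $e_3$. The tilt feedback in (7) is a rotation of the same type, with $\beta=0$ and rate $k\sin\alpha$. The feedforward leaves $Q$ unchanged. Hence, almost everywhere,
$$\dot\alpha=-k\sin\alpha-\lambda\cos\beta,\qquad\dot\psi=-k\cos^2\tfrac\alpha2\,\sin\psi+d(t),$$
where $d$ is independent of the heading. By (9),
$$|d|=\lambda\tan\tfrac\alpha2\sin\beta\le M\lambda\cos\beta\le-M\dot\alpha.$$
Since $\lambda\cos\beta\ge0$, item 1 follows. The last inequality also gives $d\in L^1$.

The function $V=1-\cos\psi$ satisfies $\dot V\le-k\cos^2\theta_M\sin^2\psi+|d|$. It therefore converges, and $\sin^2\psi$ is integrable. So $\psi$ tends to $0$ or $\pi$ modulo $2\pi$. While $|\psi|<\pi$, the quantity $|\psi|+M\alpha$ is nonincreasing, which proves item 3.

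If two distinct solutions tended to $\pi$, their difference would tend to zero while satisfying $\dot\Delta=(k+o(1))\Delta$. This is impossible, so at most one heading fails.

To see that one does fail, lift $\psi$ to $\mathbb R$. For each integer $i$, the set of initial values with limit $2\pi i$ is open. Indeed, once $|\psi-2\pi i|<\pi/4$ and the remaining integral of $|d|$ is below $\pi/4$, the solution stays within $\pi/2$ of $2\pi i$. These sets are disjoint translates of one another, so they cannot cover the connected set $\mathbb R$. This proves item 2. $\square$

## VIII. Conclusions

Feasibility of the desired attitude does not make a projection-based planner converge. Over trackable references with thrust-axis rate at most $\omega_M$ and unrestricted force-direction rate, the planner of [1] has a common neighborhood of attraction exactly when $k>\omega_M\tan\theta_b$. A feasibility margin gives a second guarantee, with a sharp radius that is independent of the gain. Decoupling tilt from heading removes the rate limit altogether.

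Two questions about the original planner remain open here. One is the exact common basin when $\dot n$ is also bounded. The other is whether each sufficiently slow reference has an almost global basin.

## Appendix

### A. Proof of Lemma 1

If $Eb_d=b$, then $\cos\theta_n=b^TEn=b^TEb\cos\theta+b^TE\tau\sin\theta$. By (1),
$$b^TEb=1-2(q_\tau^2+q_\nu^2),\qquad b^TE\tau=2(q_bq_\tau-q_0q_\nu).$$
This gives the first line of (8). The second follows because the quaternion has unit norm.

For (9), the spherical law of cosines gives
$$\sin\alpha\sin\theta\cos\beta=\cos\theta_n-\cos\alpha\cos\theta.$$
The right-hand side is at least $(1-\cos\alpha)\cos\theta_n$ if $\alpha\le\pi/2$, and at least $\cos\theta_n$ otherwise. In both cases,
$$\sin\theta\cos\beta\ge\sin\tfrac\alpha2\,\cos\theta_n>0.$$
The law of sines gives $\sin\theta\sin\beta\le\sin\theta_n$. Combining the two inequalities proves (9). $\square$

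### B. Proof of Lemma 2

Let $\zeta(E)=\angle(ER_0e_3,n_0)-\theta_b$. The field $\hat\nu_EE$ decreases $\zeta$ at unit rate. Choose local coordinates $(z,\zeta)\in\mathbb R^2\times\mathbb R$, centered at $E_*$, in which this field is $-\partial_\zeta$. Write $\hat FE$ in these coordinates as $(G,\mu_0)$. Then $G(\cdot,0)$ is the sliding field, $\partial_zG(0,0)$ is similar to $A$, and $\mu_0(0,0)=\lambda_*$.

*Choice of a box.* We use a box $Z\times[-4r,4r]$ contained in $U$ and in $\{\zeta<\theta_M-\theta_b\}$.

- If $A$ is Hurwitz, let $Z$ be a small sublevel set of a quadratic Lyapunov function. For $r$ small enough, $G$ points strictly inward on $\partial Z\times[-4r,4r]$.
- If $\det A<0$, let $Z$ be a small square in eigenvector coordinates. For $r$ small enough, $G$ points strictly outward on two opposite faces and strictly inward on the other two.

We also require $\lambda_*/2\le\mu_0\le2\lambda_*$ and $\nu_E^T(n_0\times j)\ge3/4$ on the box. The latter is possible because this product equals $1$ at $E_*$.

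*Choice of the vibration.* Take $\sigma$ from Property 1 with $\theta'=\theta_b+r$, and fix $D$ so that
$$\sigma\Big(\frac D{2\pi}-1\Big)>4\lambda_*. \tag{20}$$
Let $\tilde\nu$ be the projection axis computed with $\tilde n$. In the box, $\tilde\nu=\nu_E+O(\delta)$ and $\mu=\tilde\nu^T(\tilde n\times\dot{\tilde n}-F)$. By (18) and Property 1, $\mu$ and $\lambda$ are bounded independently of $\delta$ and $\Omega$. Therefore
$$\dot z=G+O(\delta),\qquad\dot\zeta=\mu_0-\lambda(1+O(\delta)),\qquad\theta_c=\theta_b+\zeta+O(\delta).$$
For small $\delta$, the strict crossing directions on the lateral faces persist. Moreover, $\dot\zeta\le2\lambda_*-\lambda/2$, and
$$\mu\ge\tfrac D2\cos(\Omega t)-1\qquad\text{whenever }\cos(\Omega t)\ge0.$$

*The top and bottom are never reached.* Consider a solution starting in the box with $|\zeta|<r$. Where $\zeta\le-r$, the projection is inactive and $\dot\zeta>0$. Hence $\zeta\ge-r$ as long as the solution stays in the box.

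Suppose $\zeta\ge2r$ during a full period $2\pi/\Omega$. Then $\theta_c\ge\theta_b+r$ during that period, and the mean of $\lambda$ is at least $\sigma(D/(2\pi)-1)$. By (20), $\zeta$ has a strict net decrease. An excursion above $2r$ therefore lasts less than one period. It follows that $\zeta\le2r+4\pi\lambda_*\delta<4r$ for small $\delta$.

*Conclusion.* Such a solution can leave only through a lateral face. In the Hurwitz case this is impossible, and we take $U_0=\operatorname{int}Z\times(-r,r)$.

In the saddle case we use Ważewski's shooting argument [15, Ch. X]. Consider a segment in $\{\zeta=0\}$ joining the midpoints of the two exit faces. Exits are strict and solutions depend continuously on their initial states. The points of the segment that exit through each face thus form two disjoint, nonempty, relatively open sets. These cannot cover the segment, so some solution never leaves. $\square$
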